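# The parallel complexity of second-order mollified optimality conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider nonnegative Borel functions on $\mathbb R^m$, with $f(0)\le1$ and normalized Hölder regularity of order $\beta\in[0,2]$. The case $\beta=0$ allows arbitrary bounded discontinuities, and $\beta=2$ is the $\mathcal C^{1,1}$ case. A randomized algorithm may query polynomially many points in each round. For a fixed small tolerance, we prove that $m^{\min\{1/2,\,1-\beta/2\}}$ rounds are necessary and sufficient, up to logarithmic factors, to find a point satisfying approximate second-order mollified optimality conditions. In this model discontinuous functions cost no more than Lipschitz ones, and $\mathcal C^{1,1}$ is the only class of the scale whose cost is polylogarithmic in $m$.

**Keywords:** Mollifiers, Second-order conditions, Discontinuous optimization, Parallel complexity, Lower bounds.

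## 1 Introduction

This paper determines how the cost of meeting second-order mollified optimality conditions depends on the dimension. Ermoliev, Norkin and Wets [8] differentiated discontinuous functions by taking limits of gradients of their convolutions with mollifiers. Crespi, La Torre and Rocca [5] did the same with Hessians, and obtained second-order necessary conditions far outside the usual class $\mathcal C^{1,1}$. These conditions leave open whether a point satisfying them approximately can be found efficiently, and what has to be paid for the loss of regularity.

At the first order much is known. For Lipschitz functions, randomized methods find approximate stationary points in Goldstein's sense with a number of queries independent of the dimension $m$ (Zhang et al. [18], Davis et al. [7]). Miasojedow and Zakrzewski [13] give first-order guarantees for Borel functions.

At the second order, the closest works are those of Lei, Pong, Yue, Zeng and Zhang [12] and of Guan and So [9]. Both assume a Lipschitz gradient; [9] also treats weakly convex functions through their Moreau envelopes. The method of [9] uses $\tilde O(m^2\varepsilon^{-9}+m^3\varepsilon^{-7})$ gradients, and deterministic methods need $\Omega(m)$ queries [10]. The question of going beyond twice differentiable functions, with a meaningful condition and a zeroth-order method, is raised in [12] and answered there for Lipschitz gradients.

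We treat the whole Hölder scale, normalized as in Definition 2. We count rounds of polynomially many queries, since one Monte Carlo evaluation of a mollified gradient and Hessian is one such round. For a fixed small tolerance, and up to logarithmic factors, the optimal number of rounds is:

| Regularity | Rounds |
|---|---|
| Borel with bounded local oscillation, Hölder, or Lipschitz | $m^{1/2}$ |
| Bounded gradient, Hölder of order $\alpha\in(0,1]$ | $m^{(1-\alpha)/2}$ |

The upper bounds use only function values, and a single mollifier certifies the conditions in all directions. The lower bounds allow any local information, and hold for weaker, directional conditions modelled on [5]. In particular, for no $\alpha<1$ can a randomized method be dimension-free on $\mathcal C^{1,\alpha}$. We also bound the total number of evaluations, but we do not determine its optimal order, nor the optimal dependence on the tolerance.

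For discontinuous functions we let the mean and the covariance of a Gaussian kernel follow a descent flow whose Fisher length is about $\sqrt m$. Adapting a Gaussian in this way is the principle of natural evolution strategies [15, 17], and the reuse of samples by reweighting is borrowed from [4]. For Hölder gradients we combine matrix multiplicative weights [1] with the passage from online learning to stationarity of [6]. The lower bound uses a randomly rotated chain, a device of [14, 2, 3]. The new steps there are a chain with bounded gradient and positive average curvature, and a way to turn this average curvature into curvature along one hidden direction.

Section 2 fixes the setting and section 3 states the results. Sections 4 and 5 contain the algorithms, and section 6 the lower bound.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $Hf$ for the Hessian. The letters $C,c$ denote positive absolute constants, which may change between occurrences, and $Z$ is a standard Gaussian vector. A *mollifier of radius $\varepsilon$* is a $\mathcal C^\infty$ probability density $\psi$ supported in $\{\|v\|\le\varepsilon\}$. We put $f_\psi=f*\psi$.

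**Definition 1 ([8, 5])** *Fix mollifiers $\psi_n$ with radii tending to $0$. For a locally integrable $f$, put $f_n=f*\psi_n$ and*
$$\overline{\mathcal D}f(x;d)=\sup_{x_n\to x}\limsup_n\nabla f_n(x_n)^\top d,\qquad \overline{\mathcal D}^2f(x;d)=\sup_{x_n\to x}\limsup_n d^\top Hf_n(x_n)d.$$

A function is *strongly lower semicontinuous* (s.l.s.c.) if it is lower semicontinuous and each $x$ is a limit of continuity points $x_k$ with $f(x_k)\to f(x)$. For such a function and each $x$, there are $x_n\to x$ with $f_n(x_n)\to f(x)$ ([8]; [5, Theorem 2]).

**Definition 2** *For $\beta\in[0,2]$, let $\mathcal F_\beta$ be the class of Borel functions $f:\mathbb R^m\to[0,\infty)$ such that $f(0)\le1$ and, whenever $0<\|x-y\|\le1$:*

*i) $|f(x)-f(y)|\le\|x-y\|^\beta$, if $\beta\le1$;*

*ii) $\|\nabla f(x)\|\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^{\beta-1}$, if $\beta>1$.*

These classes decrease as $\beta$ grows. The class $\mathcal F_0$ contains every Borel function with values in $[0,1]$. Its members satisfy $|f(x)-f(y)|\le1+\|x-y\|$ for all $x,y$.

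**Definition 3** *An algorithm with $n$ rounds of size $Q$ chooses, $n$ times, at most $Q$ query points, as measurable functions of its random seed and of the answers of earlier rounds. It then returns a point. Arithmetic is exact and free. A* value oracle *answers $f(x)$; a* local oracle *answers the germ of $f$ at $x$.*

We fix a nondecreasing $\mathcal C^\infty$ function $\kappa$, equal to $0$ on $(-\infty,1]$, to $e^{-1/(u-1)}$ on $(1,5/4]$ and to $1$ on $[2,\infty)$. Then
$$(\kappa')^2+(\kappa'')^2\le C\kappa,\qquad \kappa''\ge-C\kappa.\tag{1}$$
We put $\chi(u)=1-\kappa(|u|)$. Besides standard Gaussian and spherical tail bounds, we need two known results.

**Lemma 1 ([11])** *Let $u:\mathbb R^m\to\mathbb R$ be bounded and $1$-Lipschitz, and let $s>0$. There is a $1$-Lipschitz function $\tilde u$ with $|\tilde u-u|\le s/2$ whose gradient is $(2/s)$-Lipschitz.*

**Lemma 2 (Hanson–Wright inequality, [16])** *Let $X$ have independent centered coordinates with sub-Gaussian norms at most $K$. For every matrix $A$ and $t>0$,*
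$$\mathbb P\big(|X^\top AX-\mathbb EX^\top AX|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{K^4\|A\|_F^2},\frac t{K^2\|A\|}\Big\}\Big).$$

## 3 Approximate second-order conditions

**Definition 4** *Let $0<\varepsilon\le1$. A point $x$ is:*

*i) $\varepsilon$-stationary, if some mollifier $\psi$ of radius $\varepsilon$ satisfies*
$$\|\nabla f_\psi(x)\|\le\varepsilon,\qquad Hf_\psi(x)\succeq-\varepsilon I;$$

*ii) directionally $\varepsilon$-stationary, if for every unit vector $d$*
$$\sup_{\|y-x\|\le\varepsilon}\overline{\mathcal D}f(y;d)\ge-\varepsilon,\qquad \sup_{\|y-x\|\le\varepsilon}\overline{\mathcal D}^2f(y;d)\ge-\varepsilon.$$

Condition ii) is an approximate form of [5, Theorem 6]. That theorem imposes the second-order inequality only where the first-order derivative vanishes. We impose it in all directions, as do [9, 12], and it remains necessary.

**Proposition 1** *A local minimizer of a locally integrable s.l.s.c. function is $\varepsilon$-stationary for every $\varepsilon\in(0,1]$. Every $\varepsilon$-stationary point is directionally $\varepsilon$-stationary.*

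**Proof:** Let $x$ be a local minimizer. On a small closed ball around $x$ we have $f_n\ge f(x)$ for large $n$, and $f_n(x_n)\to f(x)$ for some $x_n\to x$. Hence the minimizers $y_n$ of $f_n+\frac\varepsilon2\|\cdot-x\|^2$ on this ball tend to $x$. For large $n$ they are interior, so $\|\nabla f_n(y_n)\|\le\varepsilon$ and $Hf_n(y_n)\succeq-\varepsilon I$. Take $\psi=\psi_n(\cdot+y_n-x)$.

For the second claim, $f_n\to f$ in $L^1_{loc}$ gives
$$d^\top Hf_\psi(x)d=\lim_n\int d^\top Hf_n(x-v)d\;\psi(v)\,dv\le\limsup_n\max_{\|y-x\|\le\varepsilon}d^\top Hf_n(y)d.$$
By compactness, the right-hand side is at most $\sup_{\|y-x\|\le\varepsilon}\overline{\mathcal D}^2f(y;d)$. The gradient is treated in the same way. □

From now on,
$$\rho(\beta)=\min\{1/2,\;1-\beta/2\},\qquad \ell=\log(3m/\varepsilon),$$
and a quantity is called *polynomial* if it is at most $(3m/\varepsilon)^C$.

**Theorem 1** *Let $\beta\in[0,2]$ and $\varepsilon\in(0,1]$. There is an algorithm with a value oracle which, for every $f\in\mathcal F_\beta$, returns an $\varepsilon$-stationary point with probability at least $2/3$. Its rounds have polynomial size, and their number is at most:*

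*i) $C\sqrt m\,\ell^{3/2}\varepsilon^{-3}$, if $\beta\le1$;*

*ii) $Cm^{1-\beta/2}(\ell/\varepsilon)^C$, if $\beta>1$.*

**Theorem 2** *There are absolute constants $\varepsilon_0,c>0$ with the following property. Let $\beta\in[0,2]$. Suppose that an algorithm with a local oracle and $n$ rounds of size $Q\ge1$ returns a directionally $\varepsilon_0$-stationary point with probability at least $2/3$, for every $f\in\mathcal F_\beta$ of class $\mathcal C^{1,1}$. Then*
$$n\ge c\Big(\frac m{\log(3mQ)}\Big)^{\rho(\beta)}-1.$$

In Theorem 2 the Lipschitz constant of $\nabla f$ is allowed to depend on $m$; only the bounds of Definition 2 are uniform. The next result concerns the total number of queries.

**Theorem 3** *An $\varepsilon$-stationary point can be found with probability at least $2/3$ from:*

*i) $Cm(\ell/\varepsilon)^C$ gradients, if $f\in\mathcal F_1$;*

*ii) $Cm^3(\ell/\varepsilon)^C$ function values, if $f\in\mathcal F_0$.*

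**Remark 1** With $Q=1$, Theorem 2 shows that Lipschitz functions require at least about $\sqrt{m/\log m}$ queries. Thus the dimension-free first-order results of [18, 7] have no second-order analogue. The exponent of the total number of gradients lies between $1/2$ and $1$, and we do not know its value.

## 4 Discontinuous functions

Let $f\in\mathcal F_0$. Put $r=\varepsilon/(C_0\sqrt\ell)$ and $\sigma=r/\sqrt m$, where the absolute constant $C_0\ge1$ is fixed in Lemma 3. For $Y\sim N(\mu,\Sigma)$ define
$$F(\mu,\Sigma)=\mathbb Ef(Y),\qquad p=\nabla_\mu F,\qquad M=H_\mu F,\qquad \bar f=F(\cdot,\sigma^2I).$$
Then $\bar f\ge0$ and $\bar f(0)\le3$. Since Gaussian densities solve the heat equation,
$$dF=\langle p,d\mu\rangle+\tfrac12\langle M,d\Sigma\rangle.\tag{2}$$

We call $(\mu,\Sigma)$ *admissible at $x$* if $\|\mu-x\|\le r$ and $\Sigma=\sigma^2I+S$, with $S\succeq0$ and $\operatorname{tr}S\le r^2$. Differentiating the density gives, with $V=\Sigma^{-1}(Y-\mu)$,
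$$p=\mathbb E\big[(f(Y)-f(x))V\big],\qquad M=\mathbb E\big[(f(Y)-f(x))(VV^\top-\Sigma^{-1})\big].\tag{3}$$
On admissible pairs these integrands have polynomial fourth moments. The analogous formulas for the third and fourth derivatives, together with (2), show that $p$ and $M$ are bounded and Lipschitz on the convex set of admissible pairs. The constants are polynomial and independent of $x$.

**Lemma 3** *Let $C_0$ be large enough. If a random pair $(\mu,\Sigma)$, admissible at $x$, satisfies $\|\mathbb Ep\|\le\varepsilon/2$ and $\mathbb EM\succeq-\frac\varepsilon2I$, then $x$ is $\varepsilon$-stationary.*

**Proof:** Given the pair, let $Y\sim N(\mu,\Sigma)$, and let $\varphi$ be the unconditional density of $x-Y$. The gradient and Hessian of $f*\varphi$ at $x$ are $\mathbb Ep$ and $\mathbb EM$.

Put $\varphi_1(v)=\chi(2\|v\|/\varepsilon)\varphi(v)$. Since $\operatorname{tr}\Sigma\le2r^2$, Gaussian concentration gives
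$$\mathbb P(\|Y-x\|\ge\varepsilon/2)\le e^{-cC_0^2\ell}.$$
The first two derivatives of $f*(\varphi-\varphi_1)$ at $x$ are expectations, restricted to this event, of expressions like those in (3), with additional factors from the derivatives of the cutoff. By the Cauchy–Schwarz inequality their norms are at most $C_0^2(3m/\varepsilon)^Ce^{-cC_0^2\ell}$. For large $C_0$ this is at most $\varepsilon/4$, and $\int\varphi_1\ge9/10$. Take $\psi=\varphi_1/\int\varphi_1$. □

The *length* of a path $(\mu(t),\Sigma(t))$ is
$$\int\big(\|\Sigma^{-1/2}\dot\mu\|+\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\big)\,dt.$$

**Lemma 4** *Let $(\mu_0,\Sigma_0)$ and $(\mu,\Sigma)$ be admissible at $x$ and joined by a path of length at most $1/10$. Then $f(x)$ and the value of $f$ at one sample of $N(\mu_0,\Sigma_0)$ give unbiased estimates of $p(\mu,\Sigma)$ and $M(\mu,\Sigma)$ with polynomial second moments.*

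**Proof:** Multiply the integrands in (3) by the ratio $L$ of the density of $N(\mu,\Sigma)$ to that of $N(\mu_0,\Sigma_0)$. For an integrand $X$,
$$\mathbb E_0\|LX\|^2\le(\mathbb E_0L^3)^{1/2}(\mathbb E\|X\|^4)^{1/2},$$
so it suffices to bound $\mathbb E_0L^3$.

Length is affine invariant, so assume $(\mu_0,\Sigma_0)=(0,I)$. Along the path, $u=\|\Sigma-I\|_F$ grows at most at $1+u$ times the speed. Hence $\|\Sigma-I\|_F\le1/8$ and $\|\mu\|\le1/8$. If $\Sigma=\operatorname{diag}(1+\delta_i)$, then
$$\mathbb E_0L^3=\prod_i(1+\delta_i)^{-1}(1-2\delta_i)^{-1/2}e^{3\mu_i^2/(1-2\delta_i)}\le\exp\Big(C\sum_i(\delta_i^2+\mu_i^2)\Big)\le C.\qquad□$$

Let $S\succ0$ have eigenvalues $s_i$. In an eigenbasis of $S$, put
$$\Lambda_{ij}=\int_0^1s_i^us_j^{1-u}\,du,\qquad \langle X,X'\rangle_S=\sum_{i,j}\Lambda_{ij}X_{ij}X'_{ij}.$$
Since $\Lambda_{ij}\le(s_i+s_j)/2$, we have $\|X\|_S^2\le\|X\|^2\operatorname{tr}S$ for symmetric $X$. If $S=e^B$ and $\dot B=-X$, then $\dot S_{ij}=-\Lambda_{ij}X_{ij}$. With $\Sigma=\sigma^2I+S$ we have $(\sigma^2+s_i)(\sigma^2+s_j)\ge\sigma^2\Lambda_{ij}$, and therefore
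$$\|\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}\|_F\le\sigma^{-1}\|X\|_S.\tag{4}$$

**Proof of Theorem 1 i):** It suffices to treat $\mathcal F_0$. Put $\gamma=\varepsilon/8$ and $D=\gamma r^2/2$. Choose $s_0\le1/3$, with $1/s_0$ polynomial, so that for all $x$
$$\gamma ms_0/2\le D/8,\qquad F(x,(\sigma^2+s_0)I)\le\bar f(x)+D/8.$$
Put $T=\gamma^{-1}\log(1/s_0)$. Choose $\xi\le\gamma$, with $1/\xi$ polynomial, so that $\xi^2/(2\gamma)+T\xi^2r^2/4\le D/8$.

*Step 1: an epoch.* Given a centre $x$, start from $\mu=x$ and $B=(\log s_0)I$. With $S=e^B$ and $\Sigma=\sigma^2I+S$, follow
$$\dot\mu=-\frac{\hat p}{\gamma T},\qquad \dot B=-X,\qquad X=\hat M+\gamma I.$$
Here $\hat p$ and $\hat M$ are piecewise constant estimates of $p(\mu,\Sigma)$ and $M(\mu,\Sigma)$, described in Step 3. The algorithm monitors
$$W(t)=\frac\gamma2\operatorname{tr}S(t)+\int_0^t\Big(\frac{\|\hat p\|^2}{2\gamma T}+\frac14\|X\|_S^2\Big)dt'.$$
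If $W$ reaches $D$, the epoch ends and the next centre $x'$ is drawn from $N(\mu,S)$. If time $T$ is reached first, the algorithm returns $x$.

During the epoch $W\le D$, so the Cauchy–Schwarz inequality gives
$$\operatorname{tr}S\le r^2,\qquad \int\|\hat p\|\,dt\le\gamma Tr,\qquad \int\|X\|_S\,dt\le r\sqrt{2\gamma T}.$$
Thus all the pairs are admissible at $x$. By (4), the length of the path is at most
$$\frac r\sigma\big(1+\sqrt{2\gamma T}\big)\le C\sqrt{m\ell}.\tag{5}$$

*Step 2: the two outcomes.* Call the epoch *accurate* if $\|\hat p-p\|\le\xi$ and $\|\hat M-M\|\le\xi$ at all times. In an accurate epoch, (2) gives
$$\frac d{dt}\Big(F+\frac\gamma2\operatorname{tr}S\Big)=-\frac{\langle p,\hat p\rangle}{\gamma T}-\frac12\langle M+\gamma I,X\rangle_S\le-\frac{\|\hat p\|^2-\xi^2}{2\gamma T}-\frac{\|X\|_S^2-\xi^2r^2}4.$$
Hence $F+W$ increases by at most $D/8$ from its initial value, which is at most $\bar f(x)+D/4$. If $W$ reaches $D$, then, conditionally on the path,
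$$\mathbb E\bar f(x')=F(\mu,\Sigma)\le\bar f(x)-D/2.\tag{6}$$

If time $T$ is reached, then $B(T)\preceq0$ because $\operatorname{tr}S\le1$. Therefore
$$\frac1T\int_0^TX\,dt=\frac{B(0)-B(T)}T\succeq-\gamma I.$$
The time average of $M$ is then $\succeq-(2\gamma+\xi)I$, and that of $p$ has norm at most $\gamma r+\xi$. By Lemma 3, $x$ is $\varepsilon$-stationary.

*Step 3: the rounds.* The estimates are updated on a time grid of mesh $h$. If they are accurate to $\xi/2$ at a grid time, then $\dot\mu$ and $\dot S$ are polynomially bounded until the next one. So, for a suitable polynomial $1/h$, they remain accurate to $\xi$ in between.

A round begins at time $0$, and at each grid time at which the length travelled since the previous round exceeds $1/10$. The round queries $x$ and $\lceil T/h\rceil+1$ independent batches of samples of the current Gaussian. Each grid time uses a batch not used before, which is therefore independent of the current pair, and averages the estimates of Lemma 4 over it. By Chebyshev's inequality, batches of polynomial size make any prescribed polynomial number of epochs accurate with probability at least $9/10$. By (5), an epoch takes $O(\sqrt{m\ell})$ rounds.

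*Step 4: the number of epochs.* Start from the centre $x_0=0$. Let $A_k$ be the event that the first $k$ epochs are accurate and all end with $W=D$. By (6) and $\bar f\ge0$,
$$\mathbb E[\bar f(x_k)1_{A_k}]\le\mathbb E[\bar f(x_{k-1})1_{A_{k-1}}]-\tfrac D2\,\mathbb P(A_k).$$
Summing gives $k\,\mathbb P(A_k)\le6/D$. We allow $\lceil60/D\rceil=O(\ell\varepsilon^{-3})$ epochs, and return $0$ if they are exhausted. The algorithm then succeeds with probability at least $4/5$. □

## 5 Hölder gradients and total number of queries

We keep the notation of section 4. Given $x$, a vector $\|v\|\le r$ and a matrix $P\succeq0$ with $\operatorname{tr}P\le1$, consider the admissible pairs
$$(\mu_s,\Sigma_s)=(x+sv,\ \sigma^2I+sr^2P),\qquad 0\le s\le1.$$
Let $\bar p$ and $\bar M$ be the averages of $p$ and $M$ over $s$. Integrating (2), we get the Taylor formula
$$F(x+v,\sigma^2I+r^2P)-\bar f(x)=\langle\bar p,v\rangle+\tfrac{r^2}2\langle\bar M,P\rangle.\tag{7}$$
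In this section $\xi=\varepsilon r^2/200$.

**Proposition 2** *Let $f\in\mathcal F_0$ and $V\ge1$. Suppose that, for every $(x,v,P)$, one call to a procedure gives a random vector $\hat p$ and a random symmetric matrix $\hat M$ with*
$$\|\mathbb E\hat p-\bar p\|\le\xi,\quad\|\mathbb E\hat M-\bar M\|\le\xi,\quad\mathbb E\|\hat p\|^2\le V,\quad\|\hat M\|\le V,\quad\mathbb E\operatorname{tr}(P\hat M^2)\le V.$$
*Then $CV(\ell/\varepsilon)^C$ calls give an $\varepsilon$-stationary point with probability at least $2/3$.*

**Proof:** Put $a=\xi/V$ and $n=\lceil V\ell/\xi^2\rceil$. An epoch with centre $x$ makes $n$ calls, at $(x,v_t,P_t)$. Here $v_1=0$, the vector $v_{t+1}$ is the projection of $v_t-a\hat p_t$ on the ball of radius $r$, and
$$P_t=\frac{e^{B_t}}{1+\operatorname{tr}e^{B_t}},\qquad B_t=-a\sum_{i<t}\hat M_i.$$
The next centre $x'$ is drawn from $N(x+v_t,r^2P_t)$, with $t$ uniform in $\{1,\dots,n\}$.

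Expanding $\|v_{t+1}-v\|^2$ for a fixed $\|v\|\le r$, summing, and then optimizing in $v$, we obtain
$$\sum_t\langle\hat p_t,v_t\rangle\le-r\Big\|\sum_t\hat p_t\Big\|+\frac{r^2}{2a}+\frac a2\sum_t\|\hat p_t\|^2.$$
The Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$, and $e^{-u}\le1-u+u^2$ for $|u|\le1$, give
$$1+\operatorname{tr}e^{B_{t+1}}\le(1+\operatorname{tr}e^{B_t})\big(1-a\langle\hat M_t,P_t\rangle+a^2\operatorname{tr}(P_t\hat M_t^2)\big).$$
Put $\lambda(A)=\min\{0,\lambda_{\min}(A)\}$, a concave function. Taking logarithms and summing,
$$\sum_t\langle\hat M_t,P_t\rangle\le\lambda\Big(\sum_t\hat M_t\Big)+\frac\ell a+a\sum_t\operatorname{tr}(P_t\hat M_t^2).$$

Let $p_*$ and $M_*$ be the expectations, given $x$, of $\frac1n\sum_t\bar p_t$ and $\frac1n\sum_t\bar M_t$. Formula (7), the two bounds above and Jensen's inequality yield
$$\mathbb E[\bar f(x')\mid x]-\bar f(x)\le-r\|p_*\|+\tfrac{r^2}2\lambda(M_*)+5\xi.$$
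Call $x$ *bad* if $\|p_*\|>\varepsilon/2$ or $\lambda(M_*)<-\varepsilon/2$. By Lemma 3, a centre which is not bad is $\varepsilon$-stationary. At a bad centre the first two terms on the right sum to at most $-\varepsilon r^2/4$.

Run $K=\lceil60/(\varepsilon r^2)\rceil$ epochs from $0$, and return one of their centres uniformly at random. Telescoping gives
$$\frac{\varepsilon r^2}4\,\mathbb P(\text{bad})\le\frac3K+5\xi,$$
so $\mathbb P(\text{bad})\le3/10$. □

**Proof of Theorem 1 ii):** Let $1<\beta\le2$, so that $\|\bar p\|\le1$. For a unit vector $d$, put $Z_d=\langle Z,d\rangle$. It is independent of $Z-Z_dd$, so
$$H\bar f(y)d=\sigma^{-1}\mathbb E\big[Z_d\big(\nabla f(y+\sigma Z)-\nabla f(y+\sigma Z-\sigma Z_dd)\big)\big].$$
Hence $\|H\bar f\|\le2\sigma^{\beta-2}$. The same bound holds for $\bar M$, which is an average of values of $H\bar f$.

Gaussian integration by parts gives
$$\Sigma_s^{1/2}M(\mu_s,\Sigma_s)=\mathbb E\big[Z\,\nabla f(\mu_s+\Sigma_s^{1/2}Z)^\top\big].$$
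By Bessel's inequality this matrix has Frobenius norm at most $1$. Since $sr^2P\preceq\Sigma_s$,
$$\|P^{1/2}\bar M\|_F\le\int_0^1\frac{ds}{r\sqrt s}=\frac2r.$$

By (3), with $s$ sampled uniformly, one round of polynomial size estimates $\bar p$ and $\bar M$ with mean square error at most $\xi^2$, in the Euclidean and Frobenius norms. Project the matrix estimate on $\{\|A\|\le2\sigma^{\beta-2}\}$; this does not increase its error. Proposition 2 then applies with $V=C(\sigma^{\beta-2}+r^{-2})\le Cm^{1-\beta/2}r^{-2}$. □

**Proof of Theorem 3:** In both parts $s$ is uniform in $[0,1]$. We first define unbiased estimates. We then replace $\hat M$ by $0$ when one of the standard Gaussian vectors used has norm above $C\sqrt{m\ell}$. For large $C$ the resulting bias is at most $\xi$.

i) Put $u=\Sigma_s^{1/2}Z$ and $\hat p=\nabla f(\mu_s+u)$, which exists almost surely. Let $\hat M$ solve
$$\Sigma_s\hat M+\hat M\Sigma_s=u\hat p^\top+\hat pu^\top.$$
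Given $s$, we have $\mathbb E[u\hat p^\top]=\Sigma_sM(\mu_s,\Sigma_s)$, so $\hat M$ is unbiased. In an eigenbasis of $\Sigma_s$, with eigenvalues $\lambda_i$, the Cauchy–Schwarz inequality gives
$$(\lambda_i+\lambda_j)\hat M_{ij}^2\le Z_i^2\hat p_j^2+Z_j^2\hat p_i^2.$$
Hence $\operatorname{tr}(\Sigma_s\hat M^2)\le\|Z\|^2$. It follows that $\|\hat M\|\le\|Z\|/\sigma$. Since $(\sigma^2+sr^2)P\preceq\Sigma_s$, it also follows that
$$\mathbb E\operatorname{tr}(P\hat M^2)\le m\int_0^1\frac{ds}{\sigma^2+sr^2}=\frac{m\log(1+m)}{r^2}.$$
Apply Proposition 2 with $V=Cm\ell/r^2$.

ii) With an independent standard Gaussian vector $Z'$, put
$$\delta=f\big(\mu_s+r\sqrt s\,P^{1/2}Z'+\sigma Z\big)-f(x),\qquad \hat p=\frac{\delta Z}\sigma,\qquad \hat M=\frac{\delta\,(ZZ^\top-I)}{\sigma^2}.$$
These estimates are unbiased, and $\mathbb E\delta^4\le C$. Moreover $\operatorname{tr}(P(ZZ^\top-I)^2)\le\|Z\|^2Z^\top PZ+1$. Thus $\mathbb E\|\hat p\|^2\le Cm/\sigma^2$ and $\mathbb E\operatorname{tr}(P\hat M^2)\le Cm/\sigma^4$. After truncation, $\|\hat M\|\le C(m\ell)^{3/2}/\sigma^2$. Apply Proposition 2 with $V=Cm^3\ell^2/r^4$. □

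## 6 The lower bound

We first build a function which reveals its variables one at a time, and which increases at a definite rate when all of them increase. For a smooth function $\phi$ of $y\in[0,\infty)^N$, put
$$\mathcal G(\phi)=\sum_jy_j(\partial_j\phi)^2,\qquad \mathcal A(\phi)=\big(\sqrt{y_iy_j}\,\partial_{ij}\phi\big)_{i,j}.$$

**Lemma 5** *For every $N$ there is a smooth function $\Gamma:[0,\infty)^N\to[0,N+2]$ such that:*

*i) $|\partial_j\Gamma|$, $\mathcal G(\Gamma)$ and $\|\mathcal A(\Gamma)\|_F$ are at most $C$, and $\operatorname{tr}\mathcal A(\Gamma)\ge-C$;*

*ii) $\sum_j\partial_j\Gamma\ge1/9$ whenever $y_N\le1$;*

*iii) on the set where $y_j\le1$ for all $j\ge k$, the function $\Gamma$ depends only on $y_1,\dots,y_k$.*

**Proof:** For $t\ge1$ put
$$K_t=\sum_j\kappa(y_j/t),\qquad n_t=K_t-K_{2t}\ge\sum_{j:\,y_j\le2t}\kappa(y_j/t).$$
Write $\kappa_j=\kappa(y_j)$, $q_j=(1-\kappa_j)\prod_{i<j}\kappa_i$ and $J=\sum_jq_jy_j$. Then $\sum_jq_j=1-\prod_j\kappa_j$ and $0\le J\le2$. Define
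$$\phi_t=t+K_t,\qquad \phi_*=1+K_1+\frac J3,\qquad e^{-\Gamma}=e^{-\phi_*}+\int_1^\infty e^{-\phi_t}\,dt.$$
Clearly $0\le\Gamma\le N+2$. Property iii) holds because $\kappa_k=0$ implies $q_j=0$ for $j>k$.

*Step 1: the single terms.* Put $h(t)=n_t/t$ and $h(*)=n_1$. We claim that each $\phi\in\{\phi_t,\phi_*\}$ satisfies
$$0\le\partial_j\phi\le C,\qquad \mathcal G(\phi)+\|\mathcal A(\phi)\|_F\le C(1+h),\qquad \operatorname{tr}\mathcal A(\phi)\ge-C(1+h).\tag{8}$$
For $\phi_t$ this follows from (1), since only indices with $t<y_j<2t$ contribute and $\mathcal A(\phi_t)$ is diagonal.

For $\phi_*$, we may delete the indices with $y_j\ge2$ at the point considered, because there $\kappa_j=1$ to infinite order. For the remaining indices $\sum_j\kappa_j\le n_1$. Regard $J$ and $q_j$ as polynomials in the $\kappa_i$, with partial derivatives $J_i$, $J_{ij}$ and $q_{j,i}$. They are affine in each $\kappa_i$, and their bounds hold on the whole cube $[0,1]^N$. Hence $|J_i|\le2$, $|J_{ij}|\le4$, $J_{ii}=0$ and $\sum_j|q_{j,i}|\le2$. We have
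$$\partial_j\phi_*=\kappa_j'\Big(1+\frac{J_j}3\Big)+\frac{q_j}3\ \ge\ \frac{q_j}3,\tag{9}$$
$$\partial_{ij}\phi_*=\delta_{ij}\kappa_j''\Big(1+\frac{J_j}3\Big)+\frac13\big(J_{ij}\kappa_i'\kappa_j'+q_{j,i}\kappa_i'+q_{i,j}\kappa_j'\big).$$
The first two bounds in (8) now follow from (1). For the trace, use $\kappa_j''\ge-C\kappa_j$ and
$$\sum_j|q_{j,j}|=\sum_j\prod_{i<j}\kappa_i\le\sum_j(q_j+\kappa_j)\le1+n_1.$$

*Step 2: proof of i).* Let $\pi$ be the probability measure on $\{*\}\cup[1,\infty)$ with mass $\pi_*=e^{\Gamma-\phi_*}$ at $*$ and density $e^{\Gamma-\phi_t}$ on $[1,\infty)$. Then
$$\partial_j\Gamma=\mathbb E_\pi\partial_j\phi,\qquad \partial_{ij}\Gamma=\mathbb E_\pi\partial_{ij}\phi-\operatorname{Cov}_\pi(\partial_i\phi,\partial_j\phi).$$
The covariance matrix, weighted by $\sqrt{y_iy_j}$, is positive semidefinite with trace at most $\mathbb E_\pi\mathcal G(\phi)$. By (8), it therefore suffices to show that $\mathbb E_\pi h\le C$.

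We have $n_t/t\le1+e^{n_t-t}$, and
$$\int_1^\infty e^{n_t-t}\,d\pi=\int_1^\infty e^{\Gamma-\phi_{2t}}\,dt\le\tfrac12.$$
Also $e^{-\Gamma}\ge\int_2^\infty e^{-t-K_2}dt=e^{-2-K_2}$. This gives $\pi_*\le e^{1-n_1}$, so $\pi_*n_1\le1$. Hence $\mathbb E_\pi h\le3$.

*Step 3: proof of ii).* We have $\sum_j\partial_j\phi_t\ge-\frac12\partial_tK_t\ge0$. Integrating the derivative of $e^{\Gamma-t-K_t}$ in $t$ gives
$$\int_1^\infty(-\partial_tK_t)\,d\pi=1-\pi_*-\pi_*e^{J/3}\ge1-3\pi_*.$$
If $y_N\le1$, then $\sum_jq_j=1$, and (9) yields
$$\sum_j\partial_j\Gamma\ge\frac{\pi_*}3+\frac12\max\{0,1-3\pi_*\}\ge\frac19.\qquad□$$

Now let $\tau=(\tau_1,\dots,\tau_N)\in(\mathbb R^b)^N$ and $G_0(\tau)=\Gamma(\|\tau_1\|^2,\dots,\|\tau_N\|^2)$. Let $\zeta\sim N(0,I/(64b))$ in $(\mathbb R^b)^N$, and let $\mathcal E$ be the event that $\|\zeta_j\|\le1/4$ for all $j$. Define
$$G(\tau)=\mathbb E[G_0(\tau+\zeta)\mid\mathcal E].$$
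By Lemma 5, the gradients and Hessians of $G_0$ and $G$ have norm at most $C$, and
$$G(\tau)=G(\tau_1,\dots,\tau_k,0,\dots,0)\quad\text{if }\|\tau_j\|<1/2\text{ for all }j\ge k.\tag{10}$$
Let $\theta=(\theta_1,\dots,\theta_N)$ consist of independent uniform unit vectors of $\mathbb R^b$.

**Lemma 6** *There are absolute constants $c_1,r_0\in(0,1/4]$ with the following property. Let $b\ge C\log(3N)$, with $C$ large, and fix $\tau$ with $\|\tau_N\|\le1/2$. With probability at least $1-2e^{-c_1b/2}$,*
$$\theta^\top HG(\tau+v)\,\theta\ge1/18\qquad\text{for all }\|v\|\le r_0.$$

**Proof:** Fix $\tau'$ with $\|\tau_N'\|\le1$. Put $X_j=\langle\tau_j'/\|\tau_j'\|,\theta_j\rangle$, using any unit vector if $\tau_j'=0$. These variables are independent and centered, with variance $1/b$ and sub-Gaussian norm at most $C/\sqrt b$. By the chain rule,
$$\theta^\top HG_0(\tau')\theta=2\sum_j\partial_j\Gamma+4X^\top\mathcal A(\Gamma)X.$$
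By Lemmas 5 and 2, this is at least $1/9$ except with probability $2e^{-c_1b}$.

Let $E_\theta$ be the set of $\tau'$ with $\|\tau_N'\|\le1$ at which this bound fails. By Fubini's theorem and Markov's inequality, outside an event of probability $2e^{-c_1b/2}$ we have
$$\mathbb P_\zeta(\tau+\zeta\in E_\theta)\le e^{-c_1b/2}.$$
The density of $v+\zeta$ with respect to the law of $\zeta$ has $L^2$ norm $e^{32b\|v\|^2}$. Take $r_0=\sqrt{c_1}/16$. The Cauchy–Schwarz inequality gives, simultaneously for all $\|v\|\le r_0$,
$$\mathbb P_\zeta(\tau+v+\zeta\in E_\theta)\le e^{-c_1b/8}.$$
On $\mathcal E$ the last block of $\tau+v+\zeta$ has norm at most $1$. Also $\mathbb P(\mathcal E)\ge1-Ne^{-b/2}\ge1/2$, and $|\theta^\top HG_0\theta|\le CN$ everywhere. Therefore
$$\theta^\top HG(\tau+v)\theta\ge\tfrac19-CNe^{-c_1b/8}\ge\tfrac1{18}.\qquad□$$

So $G$ is strongly convex along $\theta$ near any point chosen independently of $\theta$. We now make this convexity hold at every point of a slab, without changing the function near such points. One additional hidden coordinate is enough.

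Let $0\le\alpha\le1$, $0<\eta\le1$ and $1\le N\le\eta^{\alpha-1}$. Let the columns of the $m\times b$ matrices $U_1,\dots,U_N$, together with $u_0\in\mathbb R^m$, be orthonormal. Put $U=(U_1,\dots,U_N)$ and
$$g(x)=N\eta^2G(U^\top x/\eta),\qquad w=U\theta/\sqrt N,\qquad d=u_0+w,\qquad z=\langle u_0,x\rangle,$$
$$s=r_0\eta/7,\qquad E=\{x:\ w^\top Hg(x)w<1/18\}.$$
Then $0\le g\le3$, $\|\nabla g\|\le CN\eta$ and $\|Hg\|\le CN$. Moreover $\|d\|^2=2$ and $w^\top Hg(x)w=\theta^\top HG(U^\top x/\eta)\theta$.

**Lemma 7** *There is $\tilde g\in\mathcal C^{1,1}(\mathbb R^m)$ such that:*

*i) $|\tilde g(0)|\le C$, $\|\nabla\tilde g\|\le C$ and $\|\nabla\tilde g(x)-\nabla\tilde g(x')\|\le C\|x-x'\|^\alpha$;*

*ii) on every line, the second derivative of $t\mapsto\tilde g(x+td)$ is at least $1/18$ almost everywhere in the slab $|z|<2$;*

*iii) $\tilde g=g$ near every point with $|z|<s$ and $\operatorname{dist}(x,E)\ge7s$.*

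**Proof:** Apply Lemma 1 to $u=\min\{\operatorname{dist}(\cdot,E),6s\}$, and put $\omega=1-\kappa(\tilde u/(2s))$. Then $\omega=1$ within distance $3s/2$ of $E$, and $\omega=0$ at distance at least $9s/2$. Its gradient is bounded by $C/s$ and is $(C/s^2)$-Lipschitz.

The point $x^0=x-zd$ is constant along lines of direction $d$. Define
$$g_1(x)=g(x^0)+\chi\Big(\frac z{2s}\Big)\Big[g(x)-g(x^0)+C_2N\omega(x^0)z^2\Big],$$
where $C_2$ is an absolute constant such that $2C_2N\ge\sup\|Hg\|+1$. For $|z|\le4s$, the bracket and its first two derivatives are bounded by $CN\eta^2$, $CN\eta$ and $CN$ respectively. Hence $\|\nabla g_1\|\le CN\eta$, and $\nabla g_1$ is $C_3N$-Lipschitz for an absolute constant $C_3$.

Put $\tilde g=g_1+k(z)$, where $k\in\mathcal C^{1,1}(\mathbb R)$ vanishes on $[-s,s]$ and
$$k''=2C_3N\,1_{\{s<|z|<4s\}}+\tfrac1{18}\,1_{\{s<|z|<2\}}.$$

The field $\nabla\tilde g$ is the sum of two terms. One is bounded by $CN\eta$ and is $CN$-Lipschitz; the other is bounded and Lipschitz with absolute constants. Since $\min\{N\eta,Nt\}\le N\eta^{1-\alpha}t^\alpha\le t^\alpha$, we obtain i).

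For ii) we distinguish three zones.

- If $|z|<s$, the second derivative is $w^\top Hg(x)w+2C_2N\omega(x^0)$. This is at least $1/18$ if $x\notin E$. If $x\in E$, then $\operatorname{dist}(x^0,E)\le\sqrt2s$, so $\omega(x^0)=1$ and the bound holds again.
- If $s<|z|<4s$, the second derivative of $g_1$ along $d$ is at least $-2C_3N$, and $k''$ compensates for it.
- If $4s<|z|<2$, then $g_1$ is constant along the line and $k''=1/18$.

Finally, near a point as in iii) we have $\chi(z/(2s))=1$, $k(z)=0$ and $\omega(x^0)=0$. □

**Proof of Theorem 2:** Put $\alpha=\max\{0,\beta-1\}$, so that $\rho(\beta)=(1-\alpha)/2$.

*Step 1: the function.* By Lemma 7 i), there is an absolute constant $C_1\ge1$ which bounds $|\tilde g(0)|$ and the gradient of $\chi(\|x\|/R)\tilde g(x)$, for every $R\ge1$. Put $A=2C_1+2$, $a=72A$, $R=a+1$, and
$$\Omega(x)=A\sqrt{a^2+\|x\|^2},\qquad f(x)=c_*\big(\Omega(x)-\chi(\|x\|/R)\,\tilde g(x)\big).$$
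Then $f\ge0$ and $f\in\mathcal C^{1,1}$. By Lemma 7 i), $f\in\mathcal F_\beta$ for a small absolute constant $c_*\in(0,1]$. Note that $\|H\Omega\|\le1/72$. Put $\varepsilon_0=c_*/100$.

If $\|x\|\ge a$, then on the unit ball around $x$ the derivative of $f$ in the direction $-x/\|x\|$ is at most
$$-c_*\big(A/\sqrt2-\tfrac1{72}-C_1\big)\le-c_*.$$
If $\|x\|\le a$ and $|z|<s$, then Lemma 7 ii) shows that, on the same ball, the second derivative of $f$ in the direction $d/\sqrt2$ is at most
$$c_*\big(\tfrac1{72}-\tfrac1{36}\big)=-\tfrac{c_*}{72}.$$
These inequalities pass to the mollified functions on smaller balls. In both cases, $x$ is not directionally $\varepsilon_0$-stationary.

*Step 2: the parameters.* Take
$$b=\lceil C_4\log(3mQ)\rceil,\qquad \eta=C_5\sqrt{b/m},\qquad N=\lfloor\eta^{\alpha-1}\rfloor,$$
with large absolute constants $C_4$ and $C_5$. Suppose that the inequality of the theorem fails, with $c$ small enough. Then $\alpha<1$, $\eta<1$ and $N\ge n+1$. Also $Nb\le\sqrt{bm}/C_5$, so $Nb+1\le m/2$. Draw the orthonormal frame $(U,u_0)$ uniformly, and draw $\theta$ independently.

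*Step 3: a simulated run.* Let $g^{(k)}$ be $g$ with the blocks of index greater than $k$ replaced by zero. Let $f^{(k)}$ be defined like $f$, with $g^{(k)}$ in place of $\tilde g$. Run the algorithm, answering round $k$ with the germs of $f^{(k)}$. Regard its output as a query of round $n+1\le N$.

In this run, the queries of round $k$ depend only on the seed and on $U_1,\dots,U_{k-1}$. Call such a query $x$ *good* if $\|x\|>2R$, or if
$$\|U_j^\top x\|<s\ \text{ for all }j\ge k,\qquad |z|<s,\qquad \operatorname{dist}(x,E)\ge7s.$$

Let $\|x\|\le2R$. Given $U_1,\dots,U_{k-1}$, each later block and $u_0$ is uniform in a subspace of dimension at least $m/2$. Since $s=(r_0C_5/7)\sqrt{b/m}$, the usual tail bound for random projections shows, for large $C_5$, that the first two conditions fail with probability at most $(N+1)e^{-b}$.

When they hold, the last block of $U^\top x/\eta$ has norm less than $1/2$. The whole run is independent of $\theta$, and $7s=r_0\eta$. By Lemma 6, the third condition then fails with probability at most $2e^{-c_1b/2}$.

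There are at most $NQ\le mQ$ queries. For large $C_4$, all of them are good with probability at least $2/3$.

*Step 4: conclusion.* By (10) and Lemma 7 iii), $f$ and $f^{(k)}$ have the same germ at each good query of round $k$. So, when all the queries are good, the simulated run coincides with the run on $f$. By Step 1, its output is not directionally $\varepsilon_0$-stationary.

By Fubini's theorem, for some fixed $(U,u_0,\theta)$ this happens with probability at least $2/3$ over the seed. This contradicts the assumption on the algorithm. □

**Remark 2** Step 1 also shows that, on these instances, the output either has a large gradient, or has a unit ball around it on which the Hessians are uniformly negative in one fixed direction. Hence Theorem 2 applies as well to the Goldstein second-order stationary points of [9, 12], with all tolerances equal to $\varepsilon_0$, on the same classes of functions.
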